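# THE PRICE OF CONFIDENCE UNDER BOUNDED GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In expectation, stochastic optimization is as hard under uniformly bounded gradient noise as under bounded variance, even if every query also returns the exact objective value. We show that this equivalence fails for the probability of error. Let $a$ be the noise level divided by the gradient accuracy that the problem demands. Under bounded variance, or without exact values, confidence $1-\delta$ costs $\Omega(a^2\log(1/\delta))$ evaluations. With bounded noise and exact values together, it costs only an additive $\Theta(a\log(1/\delta))$. We prove this for smooth nonconvex, Polyak–Łojasiewicz (PL), strongly convex, and convex objectives, at all sufficiently small accuracies. For the last three classes we also determine the optimal failure exponent exactly. It is $\log(1+1/a)$ per evaluation under bounded noise and $\log(1+1/a^2)$ under bounded variance. Bounded $p$th moments interpolate between the two. The main tool is an unbiased estimator, computed from $O(b)$ evaluations, whose error in each fixed direction has order $\sigma/b$. For a minibatch average the order is $\sigma/\sqrt b$.

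## 1 INTRODUCTION

A stochastic method with a fixed budget can fail because its samples are unlucky. The cost of making this unlikely is a basic part of its complexity. For strongly convex objectives, reaching gap $\eta$ with probability $1-\delta$ takes order $\sigma^2\log(1/\delta)/(\mu\eta)$ stochastic gradients. Bounding the noise does not improve this rate, because the hard instance is a biased coin.

Anonymous (2027) recently determined the complexity in expectation when all gradient errors have norm at most $\sigma$. The rates coincide with those under bounded variance. Their lower bounds hold for a generous oracle, which returns the exact population value $F(x)$ along with each stochastic gradient. Thus neither the noise bound nor the values improve the minimax expected error. We ask whether they improve the probability of failure.

Neither does so alone, but together they give a quadratic improvement in the confidence term. For strongly convex objectives at small accuracy, the statistical cost changes as follows:

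$$\frac{\sigma^2}{\mu\eta}\log\frac1\delta\qquad\longrightarrow\qquad \frac{\sigma^2}{\mu\eta}+\frac{\sigma}{\sqrt{\mu\eta}}\log\frac1\delta .$$

Failure probability $\exp(-\sigma/\sqrt{\mu\eta})$ therefore costs only a constant factor more than failure probability $1/4$. The same additive law holds for convex, PL, and nonconvex objectives, including the variance-reduced rates for Lipschitz noise. We assume nothing about the dimension or the noise covariance. In this oracle model, bounded noise is strictly easier than bounded variance.

The separation varies continuously with the tails. If the noise has a bounded $p$th moment, the confidence term for nonconvex and PL objectives has exponent $p/(p-1)$. This exponent is familiar from heavy-tailed optimization, where it stops improving at $p=2$. With exact values it keeps improving up to $p=\infty$. For the objective-gap criteria we also find the exact exponential rate of the failure probability, for every $p\ge2$.

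The main difficulty is to obtain high confidence without increasing the constant-confidence cost. Rejecting the bad steps of a minibatch method is not enough, since each batch still fails with constant probability. We instead use values to measure the true gradient along the sampled gradients. The parts of the samples that remain unmeasured are mutually orthogonal, so they cannot all push the estimate in one direction.

Section 2 fixes the model and Section 3 gives the results. Section 4 outlines the arguments, and Section 5 compares them with earlier work. The appendices contain the proofs.

## 2 MODELS AND COMPLEXITY CRITERIA

The objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and infimum $F_\star$. Algorithms start at $0$. In the convex class there is a minimizer $x_\star$ with $\|x_\star\|\le R$. In the other classes, $F(0)-F_\star\le\Delta$. A PL objective obeys $\|\nabla F\|^2\ge2\mu(F-F_\star)$ everywhere, as does every $\mu$-strongly convex objective.

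A sample $\xi$ is a differentiable loss $f(\cdot;\xi)$ with gradient $g(\cdot;\xi)$. Their means are $F$ and $\nabla F$. Write $\zeta=g-\nabla F$. *Bounded noise* means

$$\sup_x\|\zeta(x;\xi)\|\le\sigma\quad\text{almost surely}.\tag{1}$$

The noise is *$H$-Lipschitz* if, almost surely,

$$\|\zeta(x;\xi)-\zeta(y;\xi)\|\le H\|x-y\|\quad\text{for all }x,y.\tag{2}$$

Additive noise is the case $H=0$. In Section 3.3 we replace (1) by

$$\sup_x\mathbb E\|\zeta(x;\xi)\|^p\le\sigma^p,\qquad 2\le p<\infty,\tag{3}$$

and regard (1) as the case $p=\infty$. We write $p'=p/(p-1)$, with $p'=1$ when $p=\infty$.

We use the retained-sample oracle of Anonymous (2027), with its value channels. One *evaluation* selects a point $x$ and a new or previously used sample, and returns $f(x;\xi)$, $g(x;\xi)$, and $F(x)$. Every evaluation is charged, including one made only to read $F$.

An output $\widehat x$ succeeds if $\|\nabla F(\widehat x)\|\le\varepsilon$ in the nonconvex class, and if $F(\widehat x)-F_\star\le\eta$ in the other classes. For those classes we define the gradient scale $\varepsilon$ by

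$$\varepsilon=\sqrt{2\mu\eta}\quad\text{(PL, strongly convex)},\qquad \varepsilon R-\frac{\varepsilon^2}{2L}=\eta\quad\text{(convex)}.\tag{4}$$

In the convex case we assume $\eta<LR^2/2$ and take the smaller root, so that $\eta/R\le\varepsilon\le2\eta/R$. Set

$$a:=\frac\sigma\varepsilon,\qquad \ell:=\log\frac1\delta,\qquad Q:=\frac{\Delta L}{\varepsilon^2},\qquad\kappa:=\frac L\mu.\tag{5}$$

All results in Section 3 assume $a\ge2$ and $0<\delta\le1/4$.

Let $\delta_N$ be the minimax failure probability of randomized algorithms that always use at most $N$ evaluations, maximized over finite dimensions. The complexity is $N(\delta):=\min\{N:\delta_N\le\delta\}$. All implied constants are universal.

## 3 MATCHING COMPLEXITY BOUNDS

Table 1 lists the rates. Each is the constant-confidence complexity plus the single term $a\ell$.

**Table 1:** Optimal evaluation complexity under bounded noise with exact values, in the ranges of Theorems 1–4. Under bounded variance, or without exact values, order $a^2\ell$ evaluations are necessary as $\delta\to0$.

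| Objective | Noise | Order of $a$ | $N(\delta)$ |
|---|---|---|---|
| Nonconvex | Bounded | $\sigma/\varepsilon$ | $Qa^2+a\ell$ |
| Nonconvex | Also $H$-Lipschitz | $\sigma/\varepsilon$ | $Q+a^2+\min\{Qa^2,\Delta H\sigma/\varepsilon^3\}+a\ell$ |
| PL | Bounded | $\sigma/\sqrt{\mu\eta}$ | $\kappa\log(\Delta/\eta)+\kappa a^2+a\ell$ |
| PL | Also $H$-Lipschitz | $\sigma/\sqrt{\mu\eta}$ | $\kappa\log(\Delta/\eta)+a^2+\min\{\kappa a^2,Ha/\mu\}+a\ell$ |
| Strongly convex | Bounded | $\sigma/\sqrt{\mu\eta}$ | $\sqrt\kappa\log(\Delta/\eta)+a^2+a\ell$ |
| Convex | Bounded | $\sigma R/\eta$ | $\sqrt{LR^2/\eta}+a^2+a\ell$ |

We import the lower bounds for the terms that do not involve $\ell$. In each row, an algorithm whose budget is a sufficiently small constant times the sum of those terms fails on some instance with probability at least $1/2$. This is established by the proofs of Theorems 1, 4, 5, and 6 of Anonymous (2027); see their (78), Lemmas 20 and 21, Sections C.4–C.6, and Sections E.2–E.3. Their instances satisfy (1) and, where required, (2). All upper bounds and all dependence on $\delta$ are proved here.

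### 3.1 Smooth nonconvex objectives

**Theorem 1** (Nonconvex objectives). *There is a universal $c>0$ with the following property. If $\varepsilon\le c\sqrt{\Delta L}$ and $a\ge\log^3Q$, then under (1),*

$$N(\delta)=\Theta(Qa^2+a\ell).\tag{6}$$

*If (2) also holds, then*

$$N(\delta)=\Theta\Big(Q+a^2+\min\Big\{Qa^2,\frac{\Delta H\sigma}{\varepsilon^3}\Big\}+a\ell\Big).\tag{7}$$

For fixed $\Delta,L,\sigma>0$, both hypotheses hold for all small $\varepsilon$. When $a<\log^3Q$, the lower bounds remain valid and the upper bounds gain the term $\ell\log^3Q$. The guarantee concerns a single returned point. A uniformly random iterate would not suffice, because the random choice alone can fail with probability far above $\delta$.

### 3.2 PL, strongly convex, and convex objectives

**Theorem 2** (PL objectives). *If $\kappa\ge3$ and $\eta\le\Delta/128$, then under (1),*

$$N(\delta)=\Theta\big(\kappa\log(\Delta/\eta)+\kappa a^2+a\ell\big).\tag{8}$$

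*If (2) also holds, the term $\kappa a^2$ is replaced by $a^2+\min\{\kappa a^2,Ha/\mu\}$.*

The condition number multiplies the statistical term but not the confidence term.

**Theorem 3** (Strongly convex objectives). *If $\kappa\ge3$ and $\eta\le\min\{\Delta/128,\sigma^2/L\}$, then under (1),*

$$N(\delta)=\Theta\Big(\sqrt\kappa\log\frac\Delta\eta+\frac{\sigma^2}{\mu\eta}+\frac{\sigma}{\sqrt{\mu\eta}}\log\frac1\delta\Big).\tag{9}$$

**Theorem 4** (Convex objectives). *There is a universal $c>0$ such that, if $\eta\le\min\{cLR^2,\sigma^2/L\}$, then under (1),*

$$N(\delta)=\Theta\Big(\sqrt{\frac{LR^2}\eta}+\frac{\sigma^2R^2}{\eta^2}+\frac{\sigma R}\eta\log\frac1\delta\Big).\tag{10}$$

In these two theorems the statistical cost improves on $a^2\ell$ by a factor of order $\min\{\ell,a\}$. The gain therefore appears as soon as $\delta$ is small. If $\eta>\sigma^2/L$, the lower bounds remain valid and the upper bounds gain the term $a\sqrt{T\ell}$. Here $T=\sqrt\kappa$ for (9), and $T=\sqrt{LR^2/\eta}$ for (10).

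### 3.3 Moments and exact failure exponents

The next two statements show that both the noise bound and the exact values are needed.

**Theorem 5** (Bounded moments). *Under (3), the rates (6) and (8) hold in the same ranges with $a\ell$ replaced by $a^{p/(p-1)}\ell$. The lower bound $\Omega(a^{p/(p-1)}\ell)$ holds for all four objective classes, even with additive noise.*

**Proposition 6** (No population values). *Suppose that evaluations do not return $F(x)$, and that $a>4$. For all four classes, $\delta_N\ge\frac14e^{-11N/a^2}$, even with bounded additive noise in dimension one.*

For large budgets the constant can be identified. Let $B_\pi$ be a Bernoulli variable with mean $\pi$, and define

$$\psi_p(\pi):=\|B_\pi/\pi-1\|_{L^p},\qquad \pi_p(a):=\min\{\pi\in(0,1):\psi_p(\pi)\le a\}.\tag{11}$$

For finite $p$, we have $\psi_p(\pi)^p=(1-\pi)+(1-\pi)^p\pi^{1-p}$, which is strictly decreasing. In particular $\pi_2(a)=1/(1+a^2)$. Also $\pi_\infty(a)=1/(1+a)$ for $a>1$. Each $\pi_p$ is continuous on $(1,\infty)$.

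**Theorem 7** (Exact exponent). *Consider PL or strongly convex objectives with $\kappa\ge1$ and $\eta<\Delta$, or convex objectives with $\eta<LR^2/2$. For every $p\in[2,\infty]$,*

$$\lim_{N\to\infty}\frac1N\log\frac1{\delta_N}=-\log\big(1-\pi_p(a)\big).$$

*The limit is $\log(1+\varepsilon/\sigma)$ under bounded noise and $\log(1+\varepsilon^2/\sigma^2)$ under bounded variance.*

This theorem does not require $\eta\le\sigma^2/L$. It also shows that PL and strongly convex objectives have exactly the same failure exponent, although their constant-confidence statistical costs differ by a factor $\kappa$.

## 4 PROOF IDEAS

### 4.1 Two ways to be unlucky

The samples can show the relevant direction with the wrong sign. Over $N$ evaluations this has probability $e^{-O(N/a^2)}$, even under bounded noise. Exact values remove the difficulty, because a finite difference reveals the sign.

The samples can also omit the direction altogether. Suppose a gradient component of size $\varepsilon$ appears with probability $\pi$, scaled by $1/\pi$. In high dimension, values cannot locate a direction that no sample has shown, so the algorithm fails with probability $(1-\pi)^N$. Bounded variance permits $\pi\approx a^{-2}$, whereas bounded noise forces $\pi\ge1/(1+a)$. Our upper bounds show that, in the stated ranges, no other noise law makes confidence more expensive.

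### 4.2 Estimating a gradient from the span of its samples

Draw $n$ stochastic gradients at one point, and use values to project the true gradient onto their span. With probability $1-e^{-u}$, the error is $O(\sigma/\sqrt n+\sigma u/n)$. For the sample mean, the second term would be $\sigma\sqrt{u/n}$. The proof follows the shortest vector that is orthogonal to all samples and has inner product one with the gradient. Unbiasedness forces this vector to grow.

The projection is biased, which makes it unsuitable for acceleration and gradient tracking. We obtain an unbiased version by correcting each sample on the span of its predecessors. The uncorrected parts are Gram–Schmidt residuals. By Bessel's inequality, their squared components along a fixed unit vector sum to at most $4\sigma^2$, whatever the batch size $b$. Their average therefore fluctuates on the scale $\sigma/b$ in that direction.

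### 4.3 Matching algorithms

Errors enter an accelerated method through their squared norms and through their inner products with predictable vectors. The same two sums control the error of a recursive gradient estimator. A single concentration lemma handles both methods.

For nonconvex and PL objectives we run descent in epochs and discard any epoch that increases $F$. Most epochs then end at nearly stationary points. To select one, we estimate gradient norms from values along Gaussian directions and repeatedly discard half of the candidates.

## 5 RELATION TO PREVIOUS BOUNDS

The oracle model and the constant-confidence lower bounds are due to Anonymous (2027), who do not study the dependence on $\delta$. High-probability analyses of stochastic gradient methods include Lan (2012), Ghadimi & Lan (2012), Harvey et al. (2019), and Liu et al. (2023). These methods do not use population values, so Proposition 6 applies to them. Van Parys (2026) obtains an optimal failure exponent for convex problems with Gaussian subgradient noise. That exponent is quadratic in the accuracy, whereas the bounded-noise exponent in Theorem 7 is linear to first order.

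The closest algorithms accept or reject random steps by comparing function values (Gratton et al., 2015; Cartis & Scheinberg, 2018; Jin et al., 2021); see Berahas et al. (2026) for a survey. We borrow that mechanism. Their analyses give exponential tails for the number of iterations when each gradient estimate is accurate with constant probability. Supplying such estimates by minibatches of size $a^2$ gives the confidence cost $a^2\ell$.

Projecting a mean onto the span of samples is the idea behind Nyström mean embeddings (Chatalic et al., 2022). Without spectral decay, their bound has order $\sqrt{\ell/n}$. Lemma 9 gives $1/\sqrt n+\ell/n$ for the projection of the true mean. Exact computation on a sampled subspace, combined with averaging on its complement, also underlies Hutch++ (Meyer et al., 2021). Hanzely et al. (2018) and Ryabchenko et al. (2026) correct a gradient guess by directional measurements.

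The remaining components are adapted from known ones. We use the accelerated method of Lan (2012), gradient tracking as in Fang et al. (2018), and successive halving (Karnin et al., 2013). Grossman & Moshkovitz (2016) study high-confidence selection when most candidates are good. Bernoulli erasure is a standard lower-bound device (Arjevani et al., 2023), and it produces the exponent $p/(p-1)$ for $p\le2$ (Zhang et al., 2020). Proposition 6 is the classical two-point argument.

## 6 DISCUSSION

With exact values, moments above the second leave the minimax expected error unchanged but determine how fast the failure probability decays. The result relies on a strong value oracle, and our selection step uses finite differences whose precision depends on the dimension. We do not obtain matching finite-budget rates in three cases: convex and strongly convex objectives with $\eta\gg\sigma^2/L$, the same classes with $2<p<\infty$, and stationarity with $a\ll\log^3Q$. Theorem 7 settles the first two as $\delta\to0$.

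## A LOWER BOUNDS ON THE FAILURE PROBABILITY

### A.1 A hidden linear term

Fix $\gamma>\varepsilon$ close to $\varepsilon$. For a unit vector $\theta$, put $F_\theta(x)=\varphi(\|x\|)-\gamma\langle\theta,x\rangle$, where

$$\varphi(r)=\begin{cases}Lr^2/2&\text{nonconvex class},\\ \mu r^2/2&\text{PL and strongly convex classes},\\ \frac L2(r-R+\gamma/L)_+^2&\text{convex class}.\end{cases}$$

The quadratics have initial gaps $\gamma^2/(2L)$ and $\gamma^2/(2\mu)$, which are at most $\Delta$ when $\gamma$ is close to $\varepsilon$. In the third case, $\varphi(\|x\|)$ is $L/2$ times the squared distance to a ball. Hence $F_\theta$ is convex and $L$-smooth, with minimizer $R\theta$ and minimum $-\gamma R+\gamma^2/(2L)$.

Suppose $\langle\theta,x\rangle\le c\|x\|$, where $0<c<1$. In the quadratic cases, $\|\nabla F_\theta(x)\|^2\ge\gamma^2(1-c^2)$, and in the second case the gap equals $\|\nabla F_\theta(x)\|^2/(2\mu)$. In the convex case,

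$$F_\theta(x)\ge\min_{r\ge0}\{\varphi(r)-c\gamma r\}\ge-c\gamma R,$$

so the gap is at least $\gamma R-\gamma^2/(2L)-c\gamma R$. By (4), there is a constant $c>0$, independent of $d$, such that

$$\text{every successful output satisfies }\langle\theta,\widehat x\rangle>c\|\widehat x\|.\tag{12}$$

### A.2 Erasure and sign errors

**Lemma 8** (Erasure). *For each class and each $p\in[2,\infty]$, we have $\delta_N\ge(1-\pi_p(a))^N$, even with additive noise. Consequently $N(\delta)\ge a^{p'}\ell/4$.*

*Proof.* Let $\pi=\pi_p(\sigma/\gamma)$. A sample is a Bernoulli variable $B$ with mean $\pi$, and

$$f(x;B)=\varphi(\|x\|)-(\gamma B/\pi)\langle\theta,x\rangle .$$

The noise is additive, and its $L^p$ norm is $\gamma\psi_p(\pi)\le\sigma$.

Draw $\theta$ uniformly from the sphere, and draw $N$ samples in advance. With probability $(1-\pi)^N$, independently of $\theta$, all of them are zero. Condition on this event and on the algorithm's random seed. Each response is then a known function of the query $x$ and of $\langle\theta,x\rangle$.

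Apply Gram–Schmidt to the $N$ queries followed by the output. Given the previous responses, the component of $\theta$ orthogonal to the previous queries is uniform on a sphere of radius at most one, in a space of dimension at least $d-N$. Each new coordinate of $\theta$ thus has second moment at most $1/(d-N)$. Markov's inequality bounds the conditional probability of the event in (12) by $(N+1)/(c^2(d-N))$.

Some fixed $\theta$ has at least the average failure probability. Letting $d\to\infty$ and then $\gamma\downarrow\varepsilon$ proves the first claim.

Now write $\pi=\pi_p(a)$. Since $\psi_p(1/2)=1$, we have $\pi\le1/2$. For finite $p$, the inequalities $a^p\le1+\pi^{1-p}$ and $a\ge2$ give $\pi\le2a^{-p'}$. This bound also holds for $p=\infty$. Therefore $-\log(1-\pi)\le4a^{-p'}$. □

*Proof of Proposition 6.* Take $d=1$, $\theta=\pm1$, and $f(x;Z)=\varphi(|x|)-Zx$. Here $Z\in\{\pm\sigma/2\}$ has mean $\gamma\theta$, and $\gamma\le\sigma/4$. The noise is additive and bounded by $\sigma$.

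With $t=2\gamma/\sigma\le1/2$, the relative entropy between the two sample laws is $t\log\frac{1+t}{1-t}\le8t^2/3$. This is at most $11/a^2$ when $\gamma$ is close to $\varepsilon$. By (12), a successful output identifies $\theta$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Applying it to $N$ samples proves the claim. □

## B CONCENTRATION ON THE SPAN OF THE SAMPLES

Let $X_1,X_2,\dots$ be independent copies of a random vector with mean $m$, and put $\zeta_t=X_t-m$. Let $P_t$ be the orthogonal projection onto $\operatorname{span}(X_1,\dots,X_t)$, with $P_0=0$. Define $r_t=(I-P_t)m$. Its norm is nonincreasing in $t$. We write $\mathbb E_{t-1}$ for expectation given the past, and we use the inequality $e^{-x}\le1-x/2$ on $[0,1]$ several times.

### B.1 The distance from the mean to the span

**Lemma 9** (Residual).

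*(i) If $\|\zeta_t\|\le\sigma$ almost surely, then for $n\ge1$ and $u\ge0$,*

$$\mathbb P\{\|r_n\|>4\sigma(\sqrt n+u)/n\}\le e^{-u}.$$

*(ii) Suppose $\mathbb E\|\zeta_t\|^p\le\sigma^p$, where $2\le p<\infty$. If $A=\sigma/\gamma\ge1$, $u\ge1$, and $n\ge256A^2+64A^{p'}u$, then $\mathbb P\{\|r_n\|>\gamma\}\le2e^{-u}$.*

*Proof.* Fix $\gamma>0$ and put $W_t=\|\zeta_t\|/\gamma$. When $r_t\ne0$, the vector $w_t=r_t/\|r_t\|^2$ is the shortest element of the affine space

$$\{w:\langle w,m\rangle=1,\ \langle w,X_1\rangle=\dots=\langle w,X_t\rangle=0\}.$$

These spaces are nested, so $\|w_t\|^2=\|w_{t-1}\|^2+\|w_t-w_{t-1}\|^2$.

Define $Z_t=1+\langle\zeta_t,w_{t-1}\rangle$ if $\|r_{t-1}\|>\gamma$, and $Z_t=1$ otherwise. Then

$$\mathbb E_{t-1}Z_t=1,\qquad |Z_t|\le1+W_t.$$

Consider the event $\mathcal E=\{\|r_n\|>\gamma\}$. On this event, for each $t\le n$, we have $0=\langle X_t,w_t\rangle=1+\langle\zeta_t,w_t\rangle$. Hence $Z_t=\langle\zeta_t,w_{t-1}-w_t\rangle$. Moreover $\sum_{t\le n}\|w_t-w_{t-1}\|^2\le\|w_n\|^2\le\gamma^{-2}$. Cauchy–Schwarz now shows that, on $\mathcal E$,

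$$\sum_{t\in I}|Z_t|\le\Big(\sum_{t\in I}W_t^2\Big)^{1/2}\quad\text{for every }I\subseteq\{1,\dots,n\}.\tag{13}$$

For (i), note that $\|r_1\|\le\|\zeta_1\|\le\sigma$, so we may assume $\gamma\le\sigma$. Put $K=2\sigma/\gamma$. The positive part $Z_t^+$ lies in $[0,K]$ and has conditional mean at least one. Thus $\mathbb E_{t-1}e^{-Z_t^+/K}\le e^{-1/(2K)}$. On $\mathcal E$, inequality (13) gives $\sum_tZ_t^+\le K\sqrt n$. Markov's inequality yields

$$\mathbb P(\mathcal E)\le\exp\big(\sqrt n-n\gamma/(4\sigma)\big),$$

which is (i).

For (ii), put $K=4A^{p'}$ and $U_t=Z_t^+\mathbf 1\{W_t\le K\}$, so that $U_t\in[0,2K]$. We have

$$\mathbb E\big[(1+W_t)\mathbf 1\{W_t>K\}\big]\le2A^p/K^{p-1}\le1/2,$$

and hence $\mathbb E_{t-1}U_t\ge1/2$. The same exponential bound gives

$$\mathbb P\Big\{\sum_tU_t\le n/8\Big\}\le e^{-n/(16K)}\le e^{-u}.$$

If $\mathcal E$ occurs and $\sum_tU_t>n/8$, then (13) implies $\sum_t\min\{W_t,K\}^2>n^2/64$. Since $e^x\le1+2x$ on $[0,1]$, this has probability at most

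$$\exp\Big(\frac{2nA^2}{K^2}-\frac{n^2}{64K^2}\Big)\le\exp\Big(-\frac{n^2}{128K^2}\Big)\le e^{-u}.\qquad\square$$

### B.2 An unbiased estimator

Assume for the rest of this appendix that $\|\zeta_t\|\le\sigma$. The *corrected average* of size $b$ is

$$v=\frac1b\sum_{t=b+1}^{2b}\big[P_{t-1}m+(I-P_{t-1})X_t\big].\tag{14}$$

Write $e=v-m$ and $\beta=\sigma/b$.

**Lemma 10** (Corrected average). *We have $\mathbb Ee=0$. For $u\ge0$, every fixed $w$ with $\|w\|\le1$, and $|\lambda|\le1/3$,*

$$\mathbb P\{\|e\|>\beta(6\sqrt b+4u)\}\le \exp(-u),\qquad \mathbb E\exp\frac{\lambda\langle e,w\rangle}{2\beta}\le \exp(4\lambda^2).$$

*Proof.* For $t>b$, let $Y_t=(I-P_{t-1})X_t$. These vectors are mutually orthogonal. They satisfy $\|Y_t\|\le\|X_t-X_1\|\le2\sigma$ and $\mathbb E_{t-1}Y_t=r_{t-1}$. Since

$$e=\frac1b\sum_{t=b+1}^{2b}(Y_t-r_{t-1}),$$

the error has mean zero, and $\|e\|\le2\sigma/\sqrt b+\|r_b\|$. Lemma 9(i) gives the first inequality.

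Put $y_t=\langle Y_t,w\rangle/(2\sigma)$. By Bessel's inequality, $\sum_ty_t^2\le1$ almost surely. Let

$$M=\sum_t(y_t-\mathbb E_{t-1}y_t)=\frac{\langle e,w\rangle}{2\beta},\qquad V=\sum_t\mathbb E_{t-1}y_t^2.$$

The bound $\exp(x)\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp(2\lambda M-4\lambda^2V)\le1$. For $0\le s\le1$, we also have

$$\mathbb E_{t-1}\exp(-sy_t^2)\le\exp\big(-\tfrac s2\mathbb E_{t-1}y_t^2\big).$$

Thus $\mathbb E\exp(sV/2-s\sum_ty_t^2)\le1$, and so $\mathbb E\exp(sV/2)\le\exp(s)$. Taking $s=8\lambda^2$ and applying Cauchy–Schwarz,

$$\mathbb E\exp(\lambda M)\le\big(\mathbb E\exp(2\lambda M-4\lambda^2V)\big)^{1/2}\big(\mathbb E\exp(4\lambda^2V)\big)^{1/2}\le\exp(4\lambda^2).\qquad\square$$

### B.3 Adaptive sums

**Lemma 11** (Accumulated errors). *Let $e_1,\dots,e_T$ be the errors of successive corrected averages of size $b$. Each uses fresh samples from a law of noise radius at most $\sigma$, which may depend on the past. Let $w_t$ be determined before the $t$th batch, with $\|w_t\|\le1$. For $u>0$, with probability at least $1-2\exp(-u)$,*

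$$\max_{n\le T}\sum_{t\le n}\langle e_t,w_t\rangle\le12\beta(\sqrt{Tu}+u),\qquad\Big(\sum_{t\le T}\|e_t\|^2\Big)^{1/2}\le22\beta(\sqrt{Tb}+u).$$

*Proof.* Apply Lemma 10 conditionally, together with the maximal inequality for nonnegative supermartingales. Except with probability $\exp(-u)$, the first quantity is at most $2\beta(4T\lambda+u/\lambda)$. Choosing $\lambda=\min\{1/3,\frac12\sqrt{u/T}\}$ proves the first bound.

Next let $E_t=\frac14(\|e_t\|/\beta-6\sqrt b)_+$. Given the past, it is stochastically dominated by a standard exponential variable. Put $z=4\sqrt T+2u$ and $\chi(x)=\min\{x^2/z,x\}$. The inequality $\exp(y)\le1+y\exp(y)$ gives

$$\mathbb E_{t-1}\exp(\chi(E_t)/2)\le1+\frac1{2z}\int_0^\infty x^2\exp(-x/2)\,dx=1+\frac8z.$$

If $\sum_tE_t^2>z^2$, then $\sum_t\chi(E_t)\ge z$. Indeed, either some $E_t$ exceeds $z$, or every term equals $E_t^2/z$. This event has probability at most $\exp(8T/z-z/2)\le\exp(-u)$. Outside it, the second quantity is at most $\beta(6\sqrt{Tb}+4z)$, which proves the second bound. □

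## C ALGORITHMS AND MATCHING UPPER BOUNDS

For a unit vector $w$, the quotient $(F(x+tw)-F(x))/t$ is within $Lt/2$ of $\langle\nabla F(x),w\rangle$. Apply this along the Gram–Schmidt basis of the samples. When $X=g(x;\xi)$ or $X=g(x;\xi)-g(y;\xi)$, it computes $P_nm$ with $O(n)$ evaluations and (14) with $O(b)$ evaluations. The *numerical error* can be made smaller than any prescribed positive number, on every run and at no extra cost.

We also use a counting bound. Suppose each of $M$ successive trials fails with conditional probability at most $3e^{-u}$. A union bound over subsets shows that

$$u\ge8+\frac8M\log\frac1{\delta'}\quad\Longrightarrow\quad\mathbb P\{\text{more than }M/8\text{ fail}\}\le2^M(3e^{-u})^{M/8}\le\delta'.\tag{15}$$

### C.1 Descent in epochs

**Proposition 12** (Mostly stationary points). *Let $a\ge1$ and $Q\ge1$. Under (1) or (3), an algorithm using $O(Qa^2+a^{p'}\ell)$ evaluations produces a list of $M=O(Q)$ points, where $M$ is a power of two. Their objective values are nonincreasing. With probability at least $1-\delta$, at least $3M/4$ of them have gradient norm at most $\varepsilon/2$. Under (1) and (2), the budget can be taken to be*

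$$O\big(Q+a^2+\min\{Qa^2,QaH/L\}+a\ell\big).$$

*Proof.* Put $\gamma=\varepsilon/8$ and $s=\varepsilon/(4L)$. An epoch has at most $q$ steps. At its current point $x_t$ it forms an estimate $v_t$. It stops if $\|v_t\|\le3\gamma$, and otherwise moves to $x_t-sv_t/\|v_t\|$. If its final value exceeds its initial value, it returns to its initial point. The next epoch starts where this one ends.

Call an epoch *accurate* if all its estimates have error at most $\gamma$. Each step of an accurate epoch lowers $F$ by at least $2\gamma s-Ls^2/2=\varepsilon^2/(32L)$. If an accurate epoch stops, its end point has gradient norm at most $4\gamma=\varepsilon/2$. No epoch increases $F$, so at most $32Q/q$ accurate epochs finish without stopping.

Let $M$ be the least power of two that is at least $256\max\{1,Q/q\}$, and list the end points of $M$ epochs. By (15), it suffices to make each epoch accurate with conditional probability at least $1-3e^{-u}$, for some $u\ge u_0:=8+8\ell/M$.

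*Without regularity.* Take $q=1$ and $u=u_0$. Estimate the gradient by its projection onto the span of $O(a^2+a^{p'}u)$ samples. By Lemma 9, the residual is at most $\gamma/4$ except with probability $2e^{-u}$. Keep the numerical error below $\gamma/2$. Since $a^{p'}\le a^2$, the total cost is $O(Qa^2+a^{p'}\ell)$.

*With regularity.* Put $h=H/L$. If $h\ge a$, the preceding budget is already the claimed one. Otherwise set

$$u=u_0+a,\quad q=\lfloor\min\{a^2,a/h\}\rfloor,\quad k=\max\{1,\lfloor1/(6h)\rfloor\},\quad \rho=\max\{1,h\},$$

with $1/0=\infty$. The times $0,k,2k,\dots$ within an epoch are *checkpoints*. We form three kinds of estimates.

1. At time zero, use the projection estimate. It costs $O(au)$ and has error at most $\gamma/4$, except with probability $e^{-u}$.
2. At a time $t$ that is not a checkpoint, let $c$ be the latest checkpoint. Set $v_t=v_c+g(x_t;\xi)-g(x_c;\xi)$ for one sample $\xi$. Such times exist only if $k\ge2$, so (2) bounds the added error by $Hks\le\gamma/3$.
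3. At a checkpoint $c>0$, add to $v_{c-k}$ a corrected average of $g(x_c;\xi)-g(x_{c-k};\xi)$. Use size $b=\lceil C_1\rho u\rceil$, where $C_1$ is a large constant.

The differences in step 3 have noise radius at most $Hks\le\rho\varepsilon$. There are at most $T=\lfloor q/k\rfloor\le12a/\rho$ such updates. Hence

$$\beta=\frac{\rho\varepsilon}b\le\frac{\varepsilon}{C_1u},\qquad T\le12u,\qquad Tb\le24C_1au\le24C_1u^2.$$

Let $S_n$ be the sum of the first $n$ errors from step 3, padded with zeros if the epoch stops. Apply Lemma 11 with $w_t=S_{t-1}/\max\{\varepsilon,\|S_{t-1}\|\}$. On its event, as long as all earlier partial sums have norm at most $\varepsilon$,

$$\|S_n\|^2=\sum_{t\le n}\|e_t\|^2+2\varepsilon\sum_{t\le n}\langle e_t,w_t\rangle\le O(\varepsilon^2/C_1).$$

For large $C_1$, induction gives $\|S_n\|\le\gamma/4$ for all $n$. Keep the accumulated numerical error below $\gamma/6$. Every estimate then has error at most $\gamma/4+\gamma/3+\gamma/4+\gamma/6=\gamma$, except with probability $3e^{-u}$.

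An epoch costs $O(au+q+Tb)=O(au)$. The total is $O(Ma^2+a\ell)$, and $Ma^2=O(a^2+Q+Qah)$. □

### C.2 Selecting one point

**Lemma 13** (Selection). *Suppose at least $3/4$ of $M=2^K$ given points have gradient norm at most $\varepsilon/2$. With $O(M+K^3\ell)$ evaluations, one can return a point whose gradient norm is at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $\phi(x)=\|\nabla F(x)\|+\varepsilon/2$. For independent standard Gaussian vectors $G_j$, the sum $\sum_{j\le n}\langle\nabla F(x),G_j\rangle^2$ is distributed as $\|\nabla F(x)\|^2\chi_n^2$. Recall that

$$\mathbb P\{|\chi_n^2/n-1|>\alpha\}\le2e^{-n\alpha^2/8},\qquad0<\alpha<1.$$

Compute the inner products with numerical error at most $\alpha\varepsilon/2$, take their root mean square, and add $\varepsilon/2$. This uses $n+1$ evaluations. The result lies between $(1-\alpha)\phi(x)$ and $(1+\alpha)\phi(x)$, except with probability $2e^{-n\alpha^2/8}$.

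Round $i=0,\dots,K-1$ has $M_i=2^{-i}M$ candidates. Estimate $\phi$ at each of them, using

$$\alpha_i=\frac{2^{-i/4}+1/K}{64},\qquad n_i=\Big\lceil\frac{64}{\alpha_i^2}\Big(1+\frac{\log(K/\delta)}{M_i}\Big)\Big\rceil,$$

and keep the half with the smallest estimates. By (15), with probability at least $1-\delta$, no round has more than $M_i/8$ incorrect estimates.

Suppose $3M_i/4$ candidates have $\phi\le\tau$. At least $5M_i/8$ estimates are then at most $(1+\alpha_i)\tau$, and so is every retained estimate. At most a quarter of the retained estimates are incorrect. Thus $3/4$ of the retained points have $\phi\le\tau(1+\alpha_i)/(1-\alpha_i)$.

We start with $\tau=\varepsilon$, and $\sum_i\alpha_i\le1/8$. The last remaining point therefore has $\phi\le e^{3/8}\varepsilon<3\varepsilon/2$.

Finally, $\sum_iM_i/\alpha_i^2=O(M)$ and $\sum_i\alpha_i^{-2}=O(K^3)$. Since $K^3\log K=O(M)$, the cost is as stated. □

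Applying Proposition 12 and Lemma 13, each with failure probability $\delta/2$, proves the upper bounds in Theorem 1. It also proves the nonconvex upper bound in Theorem 5.

### C.3 PL restarts

We first reach the noise level. Repeatedly propose $x-g(x;\xi)/L$ with a fresh sample, and accept the proposal if it lowers $F$. Smoothness gives

$$F(x-g/L)\le F(x)-\frac{\|\nabla F(x)\|^2-\|\zeta\|^2}{2L}.$$

While the gap exceeds $8a^2\eta=4\sigma^2/\mu$, we have $\|\nabla F(x)\|^2\ge8\sigma^2$. With conditional probability at least $3/4$, we also have $\|\zeta\|^2\le4\sigma^2$. In that case the step multiplies the gap by at most $1-1/(2\kappa)$.

Among $n$ proposals, at least $n/2$ satisfy this noise bound, except with probability $e^{-n/8}$. Take $n=\lceil4\kappa\log(\Delta/\eta)+8(\ell+1)\rceil$. With probability at least $1-\delta/2$, the resulting gap is at most $2^J\eta$, where

$$J=\lceil\log_2\min\{\Delta/\eta,8a^2\}\rceil.$$

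For $j=J-1,\dots,0$, run Proposition 12 from the current point. Use gap bound $2^{j+1}\eta$, tolerance $\varepsilon_j=2^{j/2}\varepsilon$, noise bound $3\sigma$, and failure probability $2^{-j-2}\delta$. The parameters of this stage are $Q_j=\kappa$ and $a_j=3\cdot2^{-j/2}a\ge1$.

On success, some listed point has gap at most $\varepsilon_j^2/(8\mu)\le2^j\eta$, by the PL inequality. The last listed point is no worse, and it starts the next stage. The total failure probability is at most $\delta$.

The terms $Q_j$ sum to $O(\kappa\log(\Delta/\eta))$. The other costs are geometric sums:

$$\sum_ja_j^2=O(a^2),\qquad\sum_ja_j=O(a),\qquad\sum_ja_j^{p'}(\ell+j+2)=O(a^{p'}\ell).$$

Since $Q_jH/L=H/\mu$, this proves the upper bounds in Theorem 2 and the PL upper bound in Theorem 5.

### C.4 Acceleration with corrected averages

**Proposition 14** (Accelerated method). *Assume (1). Let $F$ be convex, with a minimizer within distance $R$ of the starting point, and let $\eta\le LR^2$. Put $\bar a=\sigma R/\eta$ and $T=\lceil4\sqrt{LR^2/\eta}\rceil$. For $u\ge1$, gap $\eta$ is attained with probability at least $1-2e^{-u}$ using*

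$$O\big(T+\bar a^2+\bar a\sqrt{Tu}+\bar au\big)$$

*evaluations.*

*Proof.* Let $\Pi$ be the projection onto the ball of radius $R$ around the starting point $y_0=z_0$. With $A_t=t(t+1)/2$, iterate

$$x_t=\frac{A_{t-1}y_{t-1}+tz_{t-1}}{A_t},\qquad z_t=\Pi\Big(z_{t-1}-\frac{tv_t}{4L}\Big),\qquad y_t=\frac{A_{t-1}y_{t-1}+tz_t}{A_t}.$$

Here $v_t=\nabla F(x_t)+\tilde e_t$ is the computed corrected average of size $b$ at $x_t$.

Put $d_t=z_t-z_{t-1}$. Smoothness, convexity, and $t^2\le2A_t$ give

$$A_t(F(y_t)-F_\star)\le A_{t-1}(F(y_{t-1})-F_\star)+t\langle\nabla F(x_t),z_t-x_\star\rangle+L\|d_t\|^2.$$

The optimality condition for the projection gives

$$t\langle v_t,z_t-x_\star\rangle\le2L\big(\|z_{t-1}-x_\star\|^2-\|z_t-x_\star\|^2-\|d_t\|^2\big).$$

Combine these with $-t\langle\tilde e_t,d_t\rangle-L\|d_t\|^2\le t^2\|\tilde e_t\|^2/(4L)$, and sum over $t$. We obtain

$$F(y_T)-F_\star\le\frac{4LR^2}{T^2}+\frac1{A_T}\sum_tt\langle\tilde e_t,x_\star-z_{t-1}\rangle+\frac1{2L}\sum_t\|\tilde e_t\|^2.\tag{16}$$

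The first term is at most $\eta/4$. Split $\tilde e_t$ into the error $e_t$ of (14) and a numerical error, and make the total contribution of the latter at most $\eta/4$.

Apply Lemma 11 with $w_t=t(x_\star-z_{t-1})/(2RT)$. Write $n=Tb$, and note that $1/L\le25R^2/(\eta T^2)$. On the event of that lemma, (16) gives

$$F(y_T)-F_\star\le\frac\eta2+C\eta\Big[\frac{\bar a(\sqrt{Tu}+u)}n+\frac{\bar a^2(n+u^2)}{n^2}\Big]$$

for a universal $C$. Choose $b=\lceil C'(\bar a^2+\bar a\sqrt{Tu}+\bar au)/T\rceil$ with $C'$ large. The right side is then at most $\eta$, and the cost is $O(Tb)$. □

For Theorem 4, take $u=\ell+1$ and recall that $\bar a\asymp a$. If $\eta\le\sigma^2/L$, then $T=O(a)$. Hence $a\sqrt{T\ell}\le aT+a\ell=O(a^2+a\ell)$.

For Theorem 3, apply Proposition 14 with targets $\eta_j=2^j\eta$, for $j=\lceil\log_2(\Delta/\eta)\rceil-1,\dots,0$. A gap of at most $2\eta_j$ places the minimizer within distance $R_j=2\sqrt{\eta_j/\mu}$. Thus $T=O(\sqrt\kappa)$ and $\bar a_j=O(2^{-j/2}a)$. With $u_j=\ell+j+2$, the failure probabilities sum to less than $\delta$. The costs sum to

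$$O\big(\sqrt\kappa\log(\Delta/\eta)+a^2+a\kappa^{1/4}\sqrt\ell+a\ell\big).$$

If $\eta\le\sigma^2/L$, then $\kappa\le2a^2$, so the third term is $O(a^2+a\ell)$.

Together with Lemma 8 and the constant-confidence lower bounds quoted in Section 3, these estimates complete the proofs of Theorems 1–5.

## D THE EXACT FAILURE EXPONENT

Lemma 8 bounds the exponent from above. To attain that bound, we first show that erasure minimizes the probability of observing a descent direction.

**Lemma 15** (Probability of the correct sign). *Let $X$ be a real random variable with $\mathbb EX\ge\gamma>0$ and $\|X-\mathbb EX\|_{L^p}\le\sigma$, where $\sigma>\gamma$. Then $\mathbb P\{X>0\}\ge\pi_p(\sigma/\gamma)$.*

*Proof.* Put $\pi=\mathbb P\{X>0\}$. It is positive, and we may assume $\pi<1$. Given $X\le0$, the variable $X-\mathbb EX$ has mean $-s$ for some $s\ge\gamma$. Given $X>0$, it therefore has mean $s(1-\pi)/\pi$. Conditional Jensen gives $\sigma\ge s\psi_p(\pi)\ge\gamma\psi_p(\pi)$. The claim follows from (11). □

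*Proof of Theorem 7.* Fix a small $\iota>0$. In the convex class, put $\Delta=LR^2/2$. The algorithm maintains an incumbent $x$, initially $0$, whose value never increases. We arrange that

$$F(x)-F_\star>\eta\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\gamma,\tag{17}$$

where $\gamma\to\varepsilon$ as $\iota\to0$. For PL and strongly convex objectives, (17) holds with $\gamma=\varepsilon$. The convex case is treated below.

*Trials.* Set $G=\sqrt{2L\Delta}+\iota+\sigma/\sqrt\iota$ and $s=\min\{\iota,\gamma\iota/G\}/L$. The algorithm holds an unused stochastic gradient $g$, drawn at a point within distance $s$ of $x$. A trial evaluates a fresh sample at $y=x-sg/\|g\|$, with $y=x$ if $g=0$. It accepts $y$ if $F(y)\le F(x)-Ls^2/2$.

The gradient returned at $y$ is used in the next trial, whether or not $y$ is accepted. Each trial therefore costs one evaluation. The acceptance decision does not depend on the new sample, so that sample is still fresh given the next incumbent. There are at most $K=\lceil2\Delta/(Ls^2)\rceil$ acceptances.

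Suppose $\|\nabla F(x)\|\ge\gamma$, and let $w=\nabla F(x)/\|\nabla F(x)\|$. The variable $\langle g,w\rangle-\iota$ has conditional mean at least $\gamma-2\iota$. Since $\|\nabla F(x)\|\le\sqrt{2L\Delta}$, we also have $\|g\|\le G$ except with probability $\iota$. By Lemma 15, both $\langle g,w\rangle>\iota$ and $\|g\|\le G$ hold with conditional probability at least

$$\pi'=\pi_p\big(\sigma/(\gamma-2\iota)\big)-\iota.$$

On this event, $F(y)\le F(x)-s\gamma\iota/G+Ls^2/2$, so the trial is accepted.

*The convex case.* After each acceptance, replace $x$ by the best of the points $ix/k$, $0\le i\le k$, and draw a new gradient there. All incumbents have norm at most $Ks$. Choose $k\ge L(Ks)^2/(2\iota)$.

If the best point $x'$ has $i\ge1$, then $F(x'-x/k)\ge F(x')$. Smoothness then gives $\langle\nabla F(x'),x'\rangle\le L\|x\|^2/(2k)\le\iota$. The same bound is trivial at $x'=0$. For a smooth convex function it follows that

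$$F(x')-F_\star\le\langle\nabla F(x'),x'-x_\star\rangle-\frac{\|\nabla F(x')\|^2}{2L}\le\iota+R\|\nabla F(x')\|-\frac{\|\nabla F(x')\|^2}{2L}.$$

Thus (17) holds when $\gamma$ is the smaller root of $\gamma R-\gamma^2/(2L)=\eta-\iota$. These searches cost at most $K(k+2)$ evaluations in total, independently of $N$.

*Conclusion.* A budget $N$ permits $n=N-C_\iota$ trials, where $C_\iota$ does not depend on $N$. If the final incumbent fails, then every incumbent had gap above $\eta$, and at most $K$ trials were accepted. A union bound over the set of accepted trials gives

$$\delta_N\le(n+1)^K(1-\pi')^{n-K}.$$

None of these constants depends on the dimension. Letting $N\to\infty$ and then $\iota\to0$ shows that

$$\liminf_{N\to\infty}\frac1N\log\frac1{\delta_N}\ge-\log\big(1-\pi_p(a)\big).$$

Lemma 8 gives the matching upper bound. □
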